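# How Often Does a Link-Breaking Adversary Switch in Distributed Averaging?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary attacks a continuous-time averaging network with fixed weights by breaking, at each instant, the $\ell$ links of highest power dissipation. We ask how often the broken set changes. Let the network have $n$ nodes and $m$ links, and let $\Delta$ be the ratio of its largest weight to its smallest. From every initial state, ties can be resolved so that only $O(\ell mn\Delta\log(n\Delta))$ switches occur over the whole infinite horizon. From almost every initial state the strategy is unique. A power of $\Delta$ is unavoidable: some networks with $4r+4$ nodes and $\Delta\le 2\cdot16^r$ force $2^r$ switches. When the weights are given in binary and $\ell$ is part of the input, predicting the broken links is PSPACE-hard. Exponential switching and PSPACE-hardness also hold for the optimal attack, if the utility may be discounted at an exponentially large rate.

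## I. Introduction

Distributed averaging underlies many methods for estimation, optimization and coordination over networks. Its links are exposed to jamming, and a jammer who observes the network can move from link to link as the values of the nodes evolve.

Khanafer, Touri and Başar [1], [2] modelled such a jammer as an adversary who may break $\ell$ links at a time. They proposed a potential-theoretic strategy: rank the links by their power $a_{ij}(x_i-x_j)^2$ and break the top $\ell$. Its cost is estimated in [1] as $O(Km\log m)$, where $K$ is the number of switches, but $K$ itself is not estimated. The later paper [3] assumes that $K$ is finite. Etesami [4] gave a counterexample to the optimality of the ranking rule, and proved that a one-shot, discrete-time version of the adversary's problem is strongly NP-hard.

The general theory of switched systems does not bound $K$, for two reasons. (i) The closed loop is discontinuous and has many modes, whereas the non-Zeno results of [5] concern continuous conewise linear systems and those of [7] concern two modes. The existence theorem of [8] applies to inclusions of our type, but does not count switches. (ii) Even a continuous conewise linear system may switch forever on an infinite horizon [6]. This leads to our question: *does the ranking adversary ever stop moving, and how many moves can he make?*

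We obtain the following answers, with no network designer acting.

- With suitable tie-breaking, which is needed only on a null set of initial states, he stops after $O(\ell mn\Delta\log(n\Delta))$ switches. The bound involves neither the horizon nor the initial state.
- On some networks of maximum degree five, he makes at least $2^{n/4-1}\ge(\Delta/2)^{1/4}$ switches from an open set of initial states.
- For weights in binary and unrestricted $\ell$, predicting his choice is PSPACE-hard. With a large enough discount rate, this hardness and exponential switching carry over to optimal strategies.

The hardness proof uses a counter to clock a circuit inside a dissipative system. Šíma and Orponen [9] used this plan for symmetric Hopfield networks. Here it must be carried out with passive links, and with one global ranking as the only nonlinearity.

Section II fixes the model and Section III proves the two bounds. Section IV treats prediction, Section V treats optimal strategies, and Section VI concludes. Two lemmas on the counter are proved in the Appendix.

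*Notation:* $|\cdot|$ is the Euclidean norm, $\mathbf 1_i$ is the $i$-th unit vector, and $1[\cdot]$ is an indicator.

## II. Problem Description

Let $\mathcal G$ be a connected simple graph with $n$ nodes, a set $\mathcal E$ of $m$ links, and weights $a_e>0$. Let $1\le\ell<m$ and $\Delta=a_{\max}/a_{\min}$. For $e=\{i,j\}$, put $c_e=\sqrt{a_e}(\mathbf 1_i-\mathbf 1_j)$. The *power* of $e$ is $P_e(x)=(c_e^Tx)^2$. The state obeys
$$\dot x=-\sum_{e}(1-u_e(t))\,c_ec_e^Tx,\qquad x(0)=x_0. \tag{1}$$

A *strategy* is a measurable function $u$, defined up to null sets, with values in
$$U=\Big\{u\in[0,1]^{\mathcal E}:\sum_e u_e\le\ell\Big\}.$$
The strategies of [1] are the 0–1 valued ones, and fractional values represent time sharing. A strategy *has $K$ switches* if it is 0–1 valued and piecewise constant with $K$ discontinuities. Any other strategy counts as having infinitely many.

We call $u$ a *$\xi$-ranking strategy* if, for almost every $t$, $u(t)$ maximizes $\sum_eu_e\tilde P_e$ over $U$ for some numbers $\tilde P_e$ with $|\tilde P_e-P_e(x(t))|\le\xi$. For $\xi=0$ we say *ranking strategy*.

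For $F\subseteq\mathcal E$, let $L_F=\sum_{e\notin F}c_ec_e^T$. A *top set* at $x$ is a set of $\ell$ links of highest power. The top sets are the minimizers in
$$D(x)=\min_{|F|=\ell}x^TL_Fx .$$

**Remark 1.** *(Spectral Bounds)* Every nonzero eigenvalue of every $L_F$ lies in $[\lambda,\Lambda]$, where $\lambda=a_{\min}/n^2$ and $\Lambda=na_{\max}$. The upper bound follows by comparison with the complete graph. For the lower bound, a unit vector orthogonal to $\ker L_F$ has two entries in one component that differ by at least $n^{-1/2}$. Apply the Cauchy–Schwarz inequality along a path between them.

## III. Counting the Switches: Two Bounds

### A. The Upper Bound

Each switch speeds up the relative decay of $D$. The extra speed can be lost only by lowering a Rayleigh quotient, and this quotient has little room to fall.

**Theorem 1.** *For every $x_0$, there is a ranking strategy on $[0,\infty)$ with at most*
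$$6(\ell+1)\,mn\,\Delta\ln(n\Delta)$$
*switches. For almost every $x_0$, it is the only ranking strategy.*

*Proof.* If $D(x_0)=0$, holding a top set keeps $x$ constant. Assume $D(x_0)>0$.

*Step 1: The strategy.* Let $F$ be the current top set. Call the exchange of $e\in F$ for $f\notin F$ *admissible* if $P_e=P_f$ and $\frac d{dt}(P_f-P_e)\ge0$ under $\dot x=-L_Fx$.

Start from any top set, and perform admissible exchanges one at a time while there are any. When there are none, $F$ is the unique top set on some open time interval starting at that instant. Hold $F$ until the next tie between some $e\in F$ and $f\notin F$. There $P_f-P_e$ reaches zero from below, so an exchange is again admissible.

It suffices to bound the number $K$ of exchanges in any finite initial run $F_0,\dots,F_K$ of this procedure, including sets held for zero time. The procedure must then end with a set that is held forever.

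*Step 2: The effect of an exchange.* Along the run, $D$ is continuous and $\dot D=-2\rho D$, where
$$\rho=\frac{|L_Fx|^2}{x^TL_Fx}\in[\lambda,\Lambda].$$
Hence $D$ stays positive. Also $-\frac d{dt}\sqrt D=\sqrt\rho\,|\dot x|$, so
$$|x(t')-x(t)|\le\sqrt{D(x(t))/\lambda}\qquad(t'\ge t). \tag{2}$$

Let $v$ and $v'$ be the velocities before and after an admissible exchange. Then
$$v'-v=c_fc_f^Tx-c_ec_e^Tx=\tfrac12\nabla(P_f-P_e),$$
so admissibility says that $(v'-v)^Tv\ge0$. Since $|c_e^Tc_f|\le\sqrt{a_ea_f}$,
$$|v'|^2-|v|^2\ge|v'-v|^2=P_e\,|c_f\pm c_e|^2\ge2a_{\min}P_e .$$
Every intact link has power at most $P_e$, so $D\le mP_e$. Thus each exchange raises $\rho$ by at least $2a_{\min}/m$.

*Step 3: Phases.* The sets $Q_j=\bigcap_{i\ge j}F_i$ increase with $j$. They divide the run into at most $\ell+1$ phases, on each of which $Q_j$ is a fixed set $Q$.

In such a phase, let $z$ be the orthogonal projection of $x$ onto $(\ker L_Q)^\perp$. The current set $F$ contains $Q$, so $\ker L_Q\subseteq\ker L_F$. Therefore $\dot z=-L_Fz$ and $D=z^TL_Fz$.

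Fix a time $t$ in the phase and a link $e\notin Q$. At some time $t'\ge t$ the link is outside a top set, so $P_e(x(t'))\le D(x(t'))\le D(x(t))$. By (2),
$$P_e(x(t))\le\big(1+\sqrt{\Lambda/\lambda}\big)^2D(x(t))\le\frac{4\Lambda}{\lambda}D(x(t)).$$
Summing over $e\notin Q$ gives $\lambda|z|^2\le z^TL_Qz\le4m\Lambda D/\lambda$. So the Rayleigh quotient $R=D/|z|^2$ satisfies
$$\frac{\lambda^2}{4m\Lambda}\le R\le\Lambda. \tag{3}$$

*Step 4: A monotone quantity.* Between exchanges, put $m_k=z^TL_F^kz$. Then $\dot m_k=-2m_{k+1}$, $R=m_1/m_0$ and $\rho=m_2/m_1$. It follows that $\frac d{dt}\ln R=-2(\rho-R)$, and
$$-\frac{\dot\rho}2=\frac{m_3}{m_1}-\rho^2\le\frac{z^T(L_F-RI)L_F(L_F-RI)z}{m_1}\le\Lambda\frac{|(L_F-RI)z|^2}{m_1}=\Lambda(\rho-R).$$
The slack in the first inequality is $(\rho-R)^2$. Hence
$$\Psi=\rho-\Lambda\ln R$$
is nondecreasing between exchanges. At each exchange within the phase it rises by at least $2a_{\min}/m$.

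By (3), $\Psi$ stays in an interval of length $\Lambda(1+\ln(4m\Lambda^2/\lambda^2))$. Since $n\ge3$, a phase contains at most
$$\tfrac12mn\Delta\big(1+\ln(2n^8\Delta^2)\big)\le5mn\Delta\ln(n\Delta)$$
exchanges. At most $\ell$ further exchanges separate the phases. This proves the bound.

*Step 5: Uniqueness.* Under any ranking strategy, $\dot x+L_\emptyset x$ is a subgradient of the convex function $\frac12\max_{u\in U}\sum_eu_eP_e$. Two ranking trajectories therefore satisfy
$$|x(0)-\tilde x(0)|\le e^{\Lambda t}|x(t)-\tilde x(t)|.$$
Together with time invariance and $|\dot x|\le\Lambda|x(0)|$, this shows that $x(0)$ is a Lipschitz function of $(t,x(t))$ when $t$ and $|x(0)|$ are bounded.

Consider the *tie hyperplanes* $\nu^\perp$, where $\nu=c_e\pm c_f$ and $e\ne f$, together with the hyperplanes $(L_F\nu)^\perp$ for $L_F\nu\neq0$. Let $Z$ be the union of the intersections of two distinct hyperplanes from this finite family. The set $[0,\infty)\times Z$ has dimension at most $n-1$. So, for almost every $x_0$, no ranking trajectory meets $Z$. Take such an $x_0$ off the tie hyperplanes and with $D(x_0)>0$.

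Off the tie hyperplanes, the ranking is unique. Suppose the trajectory, with broken set $F$, reaches $x^*\in\nu^\perp$ from the side $\nu^Tx<0$. Then $L_F\nu$ is not a multiple of $\nu$, since otherwise $\nu^Tx$ would be a pure exponential. As $x^*\notin Z$, we get $-\nu^TL_Fx^*>0$.

No other tie hyperplane contains $x^*$, so $F$ is the top set at $x^*-s\nu$ for small $s>0$. Let $F'$ be any top set at $x^*$. Differentiating $x^T(L_{F'}-L_F)x\ge0$ along this ray gives
$$-\nu^TL_{F'}x^*\ge-\nu^TL_Fx^*>0.$$
Thus every ranking trajectory crosses at once, and its continuation is unique. Crossings cannot accumulate, because the trajectory of Step 1 has finitely many analytic pieces. ∎

**Remark 2.** *(The Designer)* The designer of [1] adds up to $b$ to the weights of some links. Against a fixed piecewise constant strategy of the designer, the bound applies on each piece, with $\Delta\le(a_{\max}+b)/a_{\min}$.

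The designer's own ranking rule has no such bound. On an unattacked three-node path with unit weights, let the gaps $d_1=x_1-x_2$ and $d_2=x_2-x_3$ be equal and positive. Boosting the first link gives $\dot d_1-\dot d_2=-3bd_1<0$, and symmetrically for the second. Whichever link he boosts immediately loses its top rank.

### B. The Lower Bound

We use two small parameters $\epsilon$ and $\delta$. Each node $i$ gets a *scale* $s_i\le1$ and a *base value* $X_i$, and we write
$$x_i=X_i+\epsilon s_iy_i .$$
Unless stated otherwise, $X_i=-1/((1-\delta)s_i)$. The following estimates hold for bounded $y$ and bounded thresholds.

A *relay* $e=(j\to i)$ with threshold $\beta$, where $s_i\le\delta s_j$, is a link of weight $\epsilon/\Gamma^2$ with $\Gamma=X_j-X_i+\epsilon s_j\beta$. It satisfies
$$\sqrt{P_e/\epsilon}=1+\frac{\epsilon s_j}{\Gamma}S_e,\qquad S_e=y_j-\frac{s_i}{s_j}y_i-\beta. \tag{4}$$
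We call $S_e$ its *score*. When intact, the relay adds $(1+O(\epsilon))/(s_i\Gamma)$ to $\dot y_i$, and $-s_i/s_j$ times as much to $\dot y_j$. We have $s_i\Gamma=1+O(\epsilon)$ if $s_i=\delta s_j$, and $s_i\Gamma=1+O(\epsilon+\delta)$ in general.

A *source* of strength $g\ne0$ at $i$ is a link of weight $2\epsilon s_ig^2$ to a new leaf, which has scale $s_i$ and base value $X_i+1/(2g)$. It adds $g+O(\epsilon)$ to $\dot y_i$. Its power is $\frac12\epsilon s_i(1+O(\epsilon))$, so it ranks below every relay.

The *counter* has nodes $k^+$ and $k^-$ of scale $\delta^k$, for $0\le k\le r$. It is wired as follows.

- For $k<r$, each of $k^+,k^-$ has a relay to $(k+1)^-$ with threshold $\beta_k$, and a relay to $(k+1)^+$ with threshold $-\beta_k$.
- Node $k^\pm$ has a source of strength $\pm\frac12-1[k>0]+\delta\,1[k<r]$.

Two relays are *partners* if one is obtained from the other by reversing all signs. Let $p_k$ and $q_k$ be the values of $u$ on $k^+\to(k+1)^-$ and $k^-\to(k+1)^-$, with $p_r=q_r=0$.

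Suppose that the values of $u$ on each pair of partners sum to one, and drop the $O(\epsilon)$ terms. Then (1) preserves the form $y_{k^\pm}=\pm Y_k$ and reduces to
$$\dot Y_k=w_k+\delta(p_k-q_k),\qquad w_0=\tfrac12,\quad w_{k+1}=p_k+q_k-\tfrac12. \tag{5}$$
Partners have opposite scores. The scores that govern $p_k$ and $q_k$ are
$$S_k=Y_k+\delta Y_{k+1}-\beta_k,\qquad S_k'=-Y_k+\delta Y_{k+1}-\beta_k .$$
They satisfy
$$\begin{aligned}\dot S_k&=w_k+\delta(2p_k-\tfrac12)+\delta^2(p_{k+1}-q_{k+1}),\\ \dot S'_k&=-w_k+\delta(2q_k-\tfrac12)+\delta^2(p_{k+1}-q_{k+1}).\end{aligned}\tag{6}$$
If $\delta\le0.27$ and $|w_k|=\frac12$, the first term determines the sign in each line. Lemma 1 in the Appendix supplies thresholds and a *nominal solution*, in which $w_k$ is a square wave of period $\tau_k=2^{-k}\tau_0$.

**Theorem 2.** *For every $r\ge1$, there is a network with $4r+4$ nodes, maximum degree at most five, $\ell=2r$ and $\Delta\le2\cdot16^r$ with the following property. From a nonempty open set of initial states, every ranking strategy has at least $2^r$ switches.*

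*Proof.* Take the counter with $\tau_0=1$ and a transcendental $\delta\in[0.25,0.27]$. Its weights lie between $\epsilon\delta^{2r}(1-O(\epsilon))$ and $1.3\epsilon$, so $\Delta\le2\cdot16^r$ for small $\epsilon$. Consider the initial states with $y(0)$ at distance less than $\epsilon$ from its nominal value, taken to be zero at the leaves.

We claim that, as $\epsilon\to0$, the values $y_{k^\pm}$ along all ranking trajectories from these states converge uniformly on $[0,\frac12]$ to the nominal solution.

The functions $y$ are uniformly Lipschitz, and no source is broken. Along a subsequence of any sequence $\epsilon\to0$, $y$ converges uniformly and $u$ converges weakly\*. The limit obeys the dynamics without the $O(\epsilon)$ terms. By (4), for almost every $t$ it maximizes $\sum_{e=(j\to i)}u_es_is_jS_e$ subject to $0\le u_e\le1$ and $\sum u_e=2r$.

Suppose the limit is nominal up to time $t^*$. If no score vanishes at $t^*$, then exactly $2r$ scores are positive, and the limit stays nominal a little longer.

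Otherwise, by Lemma 1, exactly one pair of partners has score zero. Near $t^*$ the other relays keep their status, so this pair shares one unit of budget. Hence (5) and (6) hold, however that unit is shared. By (6), the score crosses zero at once in the nominal direction, and the limit again stays nominal. This proves the claim.

The nominal $w_r$ changes sign $2^r$ times in $(0,\frac12)$. Each of the resulting $2^r+1$ intervals contains a subinterval on which all nominal scores are bounded away from zero. For small $\epsilon$, every ranking strategy breaks the nominal set on each of these subintervals, and consecutive sets differ. ∎

## IV. Predicting the Ranking Strategy

Theorem 2 shows that following the switches one by one can take exponential time. The next theorem shows that no polynomial-time shortcut exists unless P = PSPACE.

**Theorem 3.** *For every language in PSPACE, there is a polynomial-time map from words to a network, a budget $\ell$, an initial state, a horizon $T$, a link $e^*$ and a tolerance $\xi>0$, with all numbers rational and in binary, such that the following holds. Under every $\xi$-ranking strategy, $u_{e^*}=1$ on $[T-\frac14,T]$ if the word is in the language, and $u_{e^*}=0$ there otherwise.*

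*Proof.*

*Step 1: A hard recurrence.* Consider bits $\sigma_i=\pm1$ with
$$\sigma_i=\operatorname{sgn}\sum_{h=1}^A\omega_{i,h}\sigma_{i-h}\qquad(i\ge0). \tag{7}$$
The coefficients $\omega_{i,h}\in\{0,\pm1\}$ are $A$-periodic in $i$, and for each $i$ exactly one or three of them are nonzero. Given the coefficients, the bits $\sigma_{-A},\dots,\sigma_{-1}$, and $N$ in binary, it is PSPACE-hard to decide whether $\sigma_N=1$.

To see this, take a polynomial-space machine that stays put after halting. Express one step of it as a circuit of signed copy and majority gates, with one wire carrying a constant. List the gates in topological order with the outputs last, and repeat the list. Let $A$ be twice its length, and let $N$ index the acceptance bit after exponentially many steps.

*Step 2: The network.* Let $\mu$ be a large absolute integer constant, and let $M=8A$. Take a counter with $\tau_r=M$ and with $r\ge1$ such that $\tau_0/2\ge N+1$. Put $T=N+\frac12$.

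We write $O^*$ for bounds whose constants are at most $2^{\mathrm{poly}(A,r)}$ and do not depend on $\delta$. Set
$$\epsilon=\delta=2^{-\mathrm{poly}(A,r)},\qquad\xi=\delta^{2r+6},$$
with the polynomial so large that all $O^*(\delta)$ errors below are less than $e^{-5\mu A}$.

Use the thresholds and initial values that Lemma 1 gives *for the parameter value zero*. In this section, $Y_k$ and $w_k$ denote that nominal solution. Each $Y_k$ is a triangle wave with slopes $\pm\frac12$ and corners at integers.

For $j\in\mathbb Z_M$, define
$$\pi_j(t)=1\big[Y_r(t)\in Y_r([j,j+1])\big]+1\big[w_r(t)=w_r(j+\tfrac12)\big].$$
Modulo $M$, this equals 2 on $(j,j+1)$, equals 1 on the two adjacent unit intervals, and is at most 1 at other noninteger times.

Add $2M$ *ports* $(j,\pm)$ of scale $s=\delta^{r+1}$, and three kinds of links.

1. *Relays.* We have $w_r=\frac12$ exactly when $|Y_{r-1}|>\beta_{r-1}$. So each term of $\pi_j$ is, up to an additive constant, of the form $1[Y_k<\beta]+1[-Y_k<\beta']$ with $k\in\{r-1,r\}$. For each term, give each port $(j,\pm)$ relays from $k^+$ and $k^-$ with thresholds $\beta$ and $\beta'$. Give each new relay a partner, which has the opposite threshold and runs from the opposite counter node to a new node of scale $s$.

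2. *Data links.* Add a hub of scale $s$ whose base value lies $2/s$ below that of the ports. Join it to each port with weight $\epsilon s^2/4$. Such a link has
$$\sqrt{P_e/\epsilon}=1+\tfrac12\epsilon s^2(y_{\rm port}-y_{\rm hub}),$$
and adds $-\frac12+O^*(\delta)$ to $\dot y_{\rm port}$ when intact. A source at each port cancels this $-\frac12$ and supplies the additive constants in $\pi_j$.

3. *Coupling links.* Join distinct ports $(j,\sigma)$ and $(j',\sigma')$ with weight $\frac{\mu}{2M}+\frac12\sigma\sigma'W_{jj'}$.

To define the symmetric matrix $W$, put
$$\eta=e^{-3\mu A},\qquad I_h=\int_{h-1}^h\tau e^{-\mu\tau}\,d\tau\ge\tfrac12e^{-\mu A}.$$
For $1\le h\le A$, let $W_{j,j-h}=W_{j-h,j}$ be a rational within 1% of $\eta\,\omega_{j,h}/I_h$. All other entries are zero. Then $\|W\|_\infty\le5Ae^{-2\mu A}$, and the coupling weights are positive.

Finally, let $\ell$ be one more than half the number of relays.

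*Step 3: The port equations.* By Lemma 2, outside a set of times of measure $O^*(\delta)$, the relays have their nominal status and the data links share one unit of budget. We call this unit the *token*. No part of it can lie on a port whose value $y$ is more than $\delta$ below that of another port.

Let $\bar y$ be the mean over the ports. Define $\kappa$ by $\dot\kappa=\mu(\bar y-\kappa)$ and $\kappa(0)=0$. Put $z_{j,\sigma}=y_{j,\sigma}-\kappa$ and $d_j=z_{j,+}-z_{j,-}$. Up to forcing errors of $L^1$ norm $O^*(\delta)$,
$$\dot z_{j,\sigma}=-\mu z_{j,\sigma}+\pi_j+\tfrac12u_{j,\sigma}+\tfrac\sigma2(Wd)_j, \tag{8}$$
$$\dot d=(W-\mu I)d+\tfrac12f,\qquad f_j=u_{j,+}-u_{j,-}. \tag{9}$$
Here $u_{j,\sigma}$ is the control on the data link of port $(j,\sigma)$.

Put $\sigma_i=1$ for $i<-A$, and set
$$\Pi_i=(i\bmod M,\ \sigma_i),\qquad t_i=i+\frac{\ln4}\mu,\qquad\zeta=\mu^{-2}.$$
Call a history *correct* if the token lies on $\Pi_i$ during $[t_i+\zeta,t_{i+1}-\zeta]$, and is shared between $\Pi_{i-1}$ and $\Pi_i$ during $[t_i-\zeta,t_i+\zeta]$. At the exceptional times of Lemma 2, we replace $u$ in (8) and (9) by its correct value. This only adds to the forcing error.

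For negative times, place the token on $\Pi_i$ during $[t_i,t_{i+1}]$. Start the ports within $\delta$ of the value at time zero of the resulting bounded solution of (8). This value can be computed in polynomial time by truncating the history at depth $O(\log(1/\delta))$. The remaining nodes, other than the $k^\pm$, start at $y=0$.

*Step 4: The token visits the right pair.* Suppose the history is correct up to a time $t\ge0$ in $[i-\frac12,i+\frac12]$. By (9), $\|d\|_\infty\le1/\mu$. Put $\chi=\min\{1,e^{-\mu(t-i)}\}$ and integrate (8) from $i-\frac34$. Up to $O(e^{-\mu/4})$, the quantity $\mu z(t)$ is a sum of two contributions.

- The term $\pi$ contributes $1+\chi$ to pair $i-1$, contributes $2-\chi$ to pair $i$, and contributes at most 1 to every other pair.
- The token contributes amounts in $[0,\frac12]$ to $\Pi_{i-1}$ and $\Pi_i$, and nothing to other ports. For $t\le t_i-\zeta$, these amounts are $\frac12$ and $0$.

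Since $\chi=\frac14$ at $t_i$, we obtain the following comparisons for large $\mu$. Each holds with a margin of at least $1/(5\mu)$ in $\mu z$.

- For $t\le t_i-\zeta$, port $\Pi_{i-1}$ exceeds all other ports.
- For $t\ge t_i-\zeta$, port $\Pi_i$ exceeds all ports outside pair $i$, except possibly $\Pi_{i-1}$.
- For $t\ge t_i+\zeta$, it also exceeds $\Pi_{i-1}$.
- For $t\ge t_i+2\zeta$, it also exceeds the other port of pair $i$.

*Step 5: The token picks the right port.* It remains to compare the two ports of pair $i$ when $|t-t_i|\le2\zeta$. By (9),
$$2d_i(t)=\int_0^\infty e^{-\mu\tau}\big[e^{\tau W}f(t-\tau)\big]_i\,d\tau+O^*(\delta).$$
Restricting to $\tau\le5A$ and replacing $e^{\tau W}$ by $I+\tau W$ changes the integral by $O(A^2e^{-4\mu A})=O(\eta/\mu)$.

Because $M=8A$, correctness gives three facts on this range of $\tau$. First, $\sigma_if_i(t-\tau)\ge0$. Second, $f_{i+h}(t-\tau)=0$ for $1\le h\le A$. Third, for the same $h$,
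$$f_{i-h}(t-\tau)=\sigma_{i-h}\,1[h-1\le\tau\le h],$$
except within $3\zeta$ of the two endpoints. These exceptions change $\int\tau e^{-\mu\tau}f_{i-h}(t-\tau)\,d\tau$ by $O(I_h/\mu)$. By (7) and the choice of $W$,
$$2\sigma_id_i(t)\ge\eta\Big(\sigma_i\sum_h\omega_{i,h}\sigma_{i-h}-0.03-O(1/\mu)\Big)\ge\frac\eta2 .$$
So $\Pi_i$ exceeds the other port of its pair by at least $\eta/4$.

All margins in Steps 4 and 5 exceed $\delta$. By continuity, the history stays correct beyond $t$, and hence on all of $[0,T]$. Take $e^*$ to be the data link of port $(N\bmod M,+)$. ∎

## V. Consequences for the Optimal Strategy

Consider the adversary's utility from [1] with an exponential kernel:
$$J(u)=\int_0^Te^{-\gamma t}|x(t)-\bar x|^2\,dt,$$
where $\bar x$ is the consensus vector. The functional $J$ is weakly\* continuous, so it has a maximizer. The 0–1 strategies are weakly\* dense, so a strategy that is optimal among them is also optimal in our sense.

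**Theorem 4.** *If $\gamma\ge2\Lambda^2|x_0|^2/\xi$, then every optimal strategy is a $\xi$-ranking strategy. Consequently, when $\gamma$ is also given in binary:*

1. *it is PSPACE-hard to decide whether the optimal strategies break a given link on $[T-\frac14,T]$, even when they all agree on that link there;*
2. *there are instances with $4r+O(1)$ nodes in which every optimal strategy has at least $2^r$ switches.*

*Proof.* Let $\Phi$ be the transition matrix of (1) under an optimal strategy. By the maximum principle, $u(t)$ maximizes $\sum_eu_e(c_e^T\psi)(c_e^Tx)$ over $U$ for almost every $t$. The costate is
$$\psi(t)=2\int_t^Te^{-\gamma t'}\,\Phi(t',t)^T\Phi(t',t)\,(x(t)-\bar x)\,dt'.$$

We have $\|\Phi\|\le1$ and $\|\Phi(t',t)-I\|\le\Lambda(t'-t)$. The mean of $t'-t$ under the weight $e^{-\gamma t'}$ on $[t,T]$ is at most $1/\gamma$. After division by $2\int_t^Te^{-\gamma t'}dt'$, the costate is therefore within $2\Lambda|x_0|/\gamma$ of $x(t)-\bar x$. Since $|c_e|^2\le\Lambda$, the normalized coefficient of $u_e$ is within $2\Lambda^2|x_0|^2/\gamma\le\xi$ of $P_e$.

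Item 1 now follows from Theorem 3. For item 2, use its construction with $A=1$, $\omega_{i,1}=1$ and $N=2^r$. The token then visits $\Pi_0,\dots,\Pi_N$ in turn. ∎

**Remark 3.** *(Scope)* Theorems 3 and 4 use exponentially spread weights and a budget that grows with the network. Theorem 4 also uses an exponentially large discount rate. Theorem 1 concerns the ranking rule only, and gives no upper bound for optimal strategies.

## VI. Conclusion

With fixed weights and suitable tie-breaking, the ranking adversary eventually stops moving. His number of switches is polynomial in the size of the network and in the weight ratio $\Delta$. The estimate $O(Km\log m)$ of [1] is thus polynomial for this rule whenever $\Delta$ is. For general weights, $K$ can be exponential and the broken set is PSPACE-hard to predict.

Our results place the best exponent of $\Delta$ in a bound of the form $\mathrm{poly}(n)\,\Delta^{c+o(1)}$ between $\frac14$ and $1$. Its exact value is open. So is the question of whether a constant budget $\ell$ permits exponentially many switches.

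## Appendix

**Lemma 1.** *Let $0\le\delta\le0.27$ and $\tau_k=2^{-k}\tau_0$. There are thresholds $\beta_k$ and periodic functions that solve (5) on $[0,\tau_0/2]$, such that $p_k=1[S_k>0]$, $q_k=1[S_k'>0]$, and $w_k$ alternates between $\pm\frac12$ at intervals of $\tau_k/2$. If $\delta$ is transcendental, no score vanishes at time zero, and no two pairs of partners have score zero at the same time.*

*Proof.* Put $\phi_r=0$ and $\phi_k=\frac38\delta-\delta^2\phi_{k+1}$, so that $0\le\phi_k<\frac18$. Put $\theta_0=\tau_0/2$ and $\theta_{k+1}=\theta_k+(\frac18+\phi_k)\tau_k$.

Let $w_k$ be the square wave of period $\tau_k$ that falls from $\frac12$ to $-\frac12$ at $\theta_k$. For $k<r$, let $p_k$ be the $\tau_k$-periodic indicator of
$$H_k=\big(\theta_k+(\phi_k-\tfrac18)\tau_k,\ \theta_k+(\phi_k+\tfrac18)\tau_k\big)=\big(\theta_{k+1}-\tfrac12\tau_{k+1},\ \theta_{k+1}\big),$$
and let $q_k(t)=p_k(t+\tau_k/2)$. Then $w_{k+1}=p_k+q_k-\frac12$.

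Let $Y_k$ be the primitive of $w_k+\delta(p_k-q_k)$ that satisfies $Y_k(t+\tau_k/2)=-Y_k(t)$. Then (5) holds on $[0,\tau_0/2]$, (6) holds on the whole line, and $S_k'(t)=S_k(t+\tau_k/2)$.

By (6), $S_k$ increases strictly during the half period before $\theta_k$, and decreases strictly during the half period after it. The three terms of $\dot S_k$ have integrals over $H_k$ equal to
$$-\phi_k\tau_k,\qquad\tfrac38\delta\tau_k,\qquad-\delta^2\phi_{k+1}\tau_k .$$
These sum to zero, so we may choose $\beta_k$ to make $S_k$ vanish at both ends of $H_k$. This gives $p_k=1[S_k>0]$ and, after a shift, $q_k=1[S'_k>0]$.

The zeros of $S_k$ and of $S_k'$ partition $\theta_{k+1}+\frac14\tau_k\mathbb Z$. For $j>k$, both $\theta_{k+1}/\tau_0$ and $(\theta_{j+1}-\theta_{k+1})/\tau_0$ are rational polynomials in $\delta$ with positive linear coefficient. They are irrational when $\delta$ is transcendental, which proves the last claim. ∎

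In the network of Theorem 3, the *nominal score* of a relay from $k^\pm$ with threshold $\beta$ is $\pm Y_k-\beta$.

**Lemma 2.** *Consider the network of Theorem 3 under any $\xi$-ranking strategy on $[0,T]$. Then $y=O^*(1)$, and no source or coupling link is broken. Outside an $O^*(\delta)$ neighborhood of the integers, a relay has $u_e=1$ if its nominal score is positive and $u_e=0$ otherwise, and the data links share exactly one unit of budget.*

*Proof.* The coupling links do not increase $\|y\|_\infty$. While $\delta\|y\|_\infty$ is small, every other link contributes at most 2 to any $|\dot y_i|$. Hence $\|y\|_\infty\le\|y(0)\|_\infty+2mT=O^*(1)$.

There are more than $\ell$ relays and data links, and each has power $\epsilon(1+O^*(\delta))$. Every other link has power below $0.6\epsilon$. So the whole budget is spent on relays and data links.

Order these links in groups. First come the counter relays leaving layers $0,\dots,r-1$, one group per layer. Then come the added relays leaving layer $r-1$, those leaving layer $r$, and finally the data links. The coefficients of their scores in $\sqrt{P_e/\epsilon}$ are, up to factors $1+O^*(\delta)$,
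$$\epsilon\delta,\ \epsilon\delta^3,\ \dots,\ \epsilon\delta^{2r-1},\ \epsilon\delta^{2r},\ \epsilon\delta^{2r+1},\ \tfrac12\epsilon\delta^{2r+2}.$$
Here the score of a data link is $y_{\rm port}-y_{\rm hub}$. Each number in this list is at most $\delta$ times the preceding one.

Each nominal score vanishes at some integer and has slope $\pm\frac12$ between consecutive integers. Its absolute value is therefore at least $\frac12\operatorname{dist}(t,\mathbb Z)$.

We now use induction over the relay groups. Suppose the groups before a given one have their nominal status outside an $O^*(\delta)$ neighborhood of $\mathbb Z$. Let the given group leave layer $k$. The relays entering that layer belong to an earlier group, and those leaving it affect $\dot y_{k^\pm}$ by only $O^*(\delta)$. Integration gives $y_{k^\pm}=\pm Y_k+O^*(\delta)$. So the scores of the given group are within $O^*(\delta)$ of their nominal values.

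Let $\mathcal P$ and $\mathcal N$ be the relays with positive and negative nominal score in the groups up to and including the given one. Let $\mathcal R$ be the union of the later groups. Outside a larger $O^*(\delta)$ neighborhood of $\mathbb Z$, the powers in $\mathcal P$ exceed those in $\mathcal R$, and the powers in $\mathcal R$ exceed those in $\mathcal N$, in both cases by more than $2\xi$.

Partners have opposite nominal scores, so $|\mathcal P|=|\mathcal N|$. It follows that $|\mathcal P|\le\ell\le|\mathcal P|+|\mathcal R|$. Hence $\mathcal P$ is broken and $\mathcal N$ is intact, which completes the induction step.

There are $r+2$ steps, and each multiplies the constants by at most $2^{\mathrm{poly}(A,r)}$. The final constants are therefore of the same form. After the last step, exactly $\ell-1$ relays are broken, which leaves one unit for the data links. ∎
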